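# HOW FAR THE CONN–GOULD–TOINT SCHEME GLOBALIZES THE AVELINO–VICENTE MULTIPLIERS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avelino and Vicente proposed a multipliers method that updates the multipliers of the bounds explicitly. They proved local convergence and asked whether the scheme of Conn, Gould, and Toint makes the method globally convergent. We answer this question for bounded iterates and an equality Jacobian of full rank, in terms of the exponent $\alpha$ of the feasibility tolerance.

Under the Mangasarian–Fromovitz condition, all feasible limit points are KKT points for every $\alpha>0$. Under constant rank conditions, with inner tolerances of the order of the feasibility tolerance, this is guaranteed if and only if $\alpha>1/2$. Under quasinormality it is guaranteed for no $\alpha$.

The negative results come from two problems in three variables. For $\alpha\le 1/2$, which includes the value used in Lancelot, the iterates can approach feasibility and stay away from all KKT points even though every subproblem is solved globally.

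**Key words.** Nonlinear Programming, Multipliers Methods, Global Convergence, Constraint Qualifications, Counterexamples.

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction.

The subject of this paper is the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\ x\ge 0, \tag{1.1}$$

with smooth data $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ on an open set $\Omega\subset\mathbb R^n$, $n>m$. The classical multipliers method [7] minimizes $f+h^\top\lambda+\|h\|^2/(2\mu)$ over $x\ge0$ and then replaces $\lambda$ by $\lambda+h/\mu$.

Avelino and Vicente [5], extending [17], store instead an estimate $w$ of the multipliers of the bounds. They set

$$\lambda(x,w)=\big(\nabla h(x)^\top\nabla h(x)\big)^{-1}\nabla h(x)^\top\big(w-\nabla f(x)\big),$$

$$P(x;w,\mu)=f(x)+h(x)^\top\lambda(x,w)+\frac1{2\mu}\|h(x)\|^2 .$$

Their iteration computes a solution $x_k$ of

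$$\min\ P(x;w_k,\mu_k)\quad\text{s.t.}\quad x\ge0 \tag{1.2}$$

and puts $w_{k+1}=\nabla P(x_k;w_k,\mu_k)$. For $w=0$, the function $P$ is Fletcher's penalty function [12]. A different extension of that function to bounds is studied in [11].

The analysis in [5] is local. Section 4 of that paper asks whether the globalization of Conn, Gould, and Toint [9] carries over. In that scheme a multipliers update is accepted only if $\|h(x_k)\|\le\eta_k$. Otherwise $\mu$ is reduced and $\eta$ is reset to a multiple of $\mu^\alpha$. The Lancelot package [10] uses $\alpha=0.1$.

We determine exactly which exponents work. Assume that $\nabla h$ has full rank, that the iterates stay in a compact subset of $\Omega$, and that (1.2) is solved to a stationarity tolerance $O(\eta_k)$. The results are then as follows; the constraint qualifications are recalled in section 2.

| Condition on the feasible set | Conclusion | Guaranteed exactly for |
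|---|---|---|
| MFCQ | all feasible limit points are KKT points | all $\alpha>0$ |
| CRCQ, CPLD, or CRSC | all feasible limit points are KKT points | $\alpha>1/2$ |
| quasinormality | all feasible limit points are KKT points | no $\alpha$ |
| none | if some limit point is feasible, some subsequence is approximately KKT | $\alpha>1/2$ |

We know of no earlier global result, positive or negative, for this method. The classical method behaves differently. A feasible limit point that satisfies CPLD or CRSC is a KKT point however the multipliers are chosen; see [1, 3], and [2] for safeguarded methods under quasinormality. On both of our examples, the classical method has only KKT points as feasible limit points.

Kanzow and Steck [13] gave an example of failure of the classical method without safeguards. The failures here occur although the acceptance test of [9] is enforced. They are governed by the product $\mu_k\|w_k\|^2$. The analogous product for the classical method is controlled by Birgin, De Marchi, and Mehlitz [8] in their analysis of global subproblem solutions.

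Section 2 states the algorithm. Section 3 contains the convergence theorems and the two examples, and section 4 comments on them. The three longer proofs are in the appendix.

## 2. The globalized multipliers method.

We keep the standing assumption of [5].

**A.1** The functions $f$ and $h$ are of class $C^3$, and the $n\times m$ matrix $\nabla h(x)$ has rank $m$ at every $x\in\Omega$.

Norms are Euclidean, $e_i$ is the $i$-th coordinate vector, and $\Pi_S$ is the orthogonal projector onto a subspace $S$. Let $Q(x)$ be the orthogonal projector onto the range of $\nabla h(x)$. Differentiating $P$ gives

$$\nabla P=\nabla f+\nabla h\,\Big(\lambda+\frac h\mu\Big)+(\nabla_x\lambda)\,h
= w+(I-Q)(\nabla f-w)+\frac1\mu\nabla h\,h+(\nabla_x\lambda)\,h. \tag{2.1}$$

The term $(\nabla_x\lambda)h$ has no counterpart in the classical method. It is the obstacle pointed out in [5].

The next algorithm applies the scheme of [9] to (1.2), without constraint scaling and without a stopping test.

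**ALGORITHM 2.1.**

Step 0. Choose $\mu_0,\tau\in(0,1)$, positive numbers $\eta_0,\alpha,\beta$, and $w_0\ge0$.

Step 1. For $k=0,1,2,\dots$, with tolerances $\omega_k\ge0$ tending to zero, do

- **1.1** Find $x_k\in\Omega$, $x_k\ge0$, such that $g_k=\nabla P(x_k;w_k,\mu_k)$ satisfies $\|\min\{x_k,g_k\}\|\le\omega_k$.
- **1.2** If $\|h(x_k)\|\le\eta_k$, call the iteration *successful* and set
$$w_{k+1}=g_k,\qquad \mu_{k+1}=\mu_k,\qquad \eta_{k+1}=\mu_k^\beta\eta_k .$$
- **1.3** Otherwise set
$$w_{k+1}=w_k,\qquad \mu_{k+1}=\tau\mu_k,\qquad \eta_{k+1}=\eta_0(\mu_{k+1}/\mu_0)^\alpha .$$

In [9], $\omega_k$ obeys the same rules as $\eta_k$, with its own exponents. If these are at least $\alpha$ and $\beta$, as in Lancelot, then $\omega_k=O(\eta_k)$.

A sequence generated by the algorithm is called a *run*. A run is *exact* if each $x_k$ is a global minimizer of (1.2). As in [9], we study bounded runs.

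**A.2** The iterates $x_k$ lie in a compact subset of $\Omega$.

From now on, $C$ denotes a positive constant, independent of $k$, whose value may change between occurrences.

The tolerances satisfy

$$\eta_k\le\eta_0(\mu_k/\mu_0)^\alpha,\quad\text{with equality if $k=0$ or iteration $k-1$ is unsuccessful.} \tag{2.2}$$

The $\eta_k$ with $\mu_k=\tau^N\mu_0$ add up to at most $\eta_0\tau^{N\alpha}/(1-\mu_0^\beta)$. Therefore

$$\sum_{k}\eta_k<\infty,\qquad \sum_{l\le k}\frac{\eta_l}{\mu_l}\le C\mu_k^{a-1}\quad\text{for each fixed }a\in(0,1)\text{ with }a\le\alpha. \tag{2.3}$$

Put $h_k=h(x_k)$, $W_k=1+\|w_k\|$, and

$$\hat\lambda_k=\lambda(x_k,w_k)+h_k/\mu_k,\qquad v_k=g_k-\min\{x_k,g_k\}.$$

Then $v_k\ge0$ and $v_k^\top x_k\le\omega_k\|v_k\|$. Moreover, $(v_k)_i>0$ only if $(x_k)_i\le\omega_k$. Since $\lambda(x,w)$ is affine in $w$, A.1–A.2 and (2.1) give

$$v_k=\nabla h(x_k)\hat\lambda_k+b_k,\qquad \|b_k-\nabla f(x_k)\|\le CW_k\|h_k\|+\omega_k, \tag{2.4}$$

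$$\|\lambda(x_k,w_k)\|+\|b_k\|\le CW_k,\qquad \|v_k\|\le C\big(W_k+\|h_k\|/\mu_k\big). \tag{2.5}$$

A subsequence is *approximately KKT* if, along it, $h_k\to0$ and $\nabla f(x_k)+\nabla h(x_k)\hat\lambda_k-v_k\to0$. By (2.4), this holds whenever $W_k\|h_k\|\to0$ along the subsequence. By global convergence of a run we mean the following property.

**(GC)** Every feasible limit point of $\{x_k\}$ is a KKT point of (1.1), and every infeasible limit point is a stationary point of $\|h\|^2$ on $x\ge0$.

The second half of (GC) is easy to check. If $\bar x$ is an infeasible limit point, then infinitely many iterations are unsuccessful, so $\mu_k\to0$. If also $\mu_kW_k\to0$, then $\mu_kv_k\to\nabla h(\bar x)h(\bar x)$ along a subsequence. This vector is thus nonnegative and orthogonal to $\bar x$. Hence

$$W_k=O(\mu_k^{a-1})\text{ for some }a\in(0,1)\quad\Longrightarrow\quad\text{the second half of (GC) holds.} \tag{2.6}$$

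We finally recall the constraint qualifications. For a feasible point $\bar x$, let

$$\mathcal A=\{i:\bar x_i=0\},\qquad D=\{d:\nabla h(\bar x)^\top d=0,\ d_i\ge0\ \text{for } i\in\mathcal A\},$$

$$J=\{i\in\mathcal A: d_i=0\text{ for all }d\in D\}.$$

A *singular multiplier* is a pair $(\lambda,v)\ne0$ with $\nabla h(\bar x)\lambda=v\ge0$ and $v^\top\bar x=0$. The point $\bar x$ satisfies

- the Mangasarian–Fromovitz condition (MFCQ) if it has no singular multiplier;
- the constant rank condition (CRCQ) if every subfamily of $\{\nabla h_j(x)\}_{j\le m}$, $\{e_i\}_{i\in\mathcal A}$ has constant rank for $x$ near $\bar x$;
- the constant rank of the subspace component condition (CRSC) if the family $\{\nabla h_j(x)\}_{j\le m}$, $\{e_i\}_{i\in J}$ has constant rank for $x$ near $\bar x$;
- quasinormality if there is no singular multiplier $(\lambda,v)$ for which some points $x\in\mathbb R^n$ arbitrarily close to $\bar x$ satisfy both $\lambda_jh_j(x)>0$ whenever $\lambda_j\neq0$ and $x_i<0$ whenever $v_i>0$.

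About the constant positive linear dependence condition (CPLD) we need only that CRCQ implies it, and that it implies both CRSC and quasinormality [3, 4].

## 3. Global convergence analysis.

We begin with the regular case.

**THEOREM 3.1.** *Let A.1–A.2 hold, and let MFCQ hold at every feasible limit point of the run. Then, for any $\alpha>0$, the sequence $\{w_k\}$ is bounded and (GC) holds.*

*Proof.* There is a constant $C$ such that $\|v_k\|\le C\|b_k\|$ whenever $k\ge C$ and $\|h_k\|\le1/C$. Otherwise, by (2.4), a subsequence of $(\hat\lambda_k,v_k)/\|v_k\|$ would converge to a singular multiplier at a feasible limit point.

For large successful $k$ we get $W_{k+1}\le C+C\eta_kW_k\le C+W_k/2$. Thus $\{w_k\}$ is bounded and (2.6) applies. Along a subsequence converging to a feasible $\bar x$, we have $b_k\to\nabla f(\bar x)$, and $(\hat\lambda_k,v_k)$ is bounded. Taking limits in (2.4) gives the KKT conditions. □

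The regularity assumption of [9] requires, at each limit point $\bar x$, that the rows of $\nabla h(\bar x)$ with $\bar x_i>0$ have rank $m$. It excludes singular multipliers and infeasible stationary points of $\|h\|^2$. Under that assumption, theorem 3.1 shows that every limit point is a KKT point, which answers the question of [5].

When $\alpha>1/2$, a weaker conclusion holds without any constraint qualification.

**THEOREM 3.2.** *Let A.1–A.2 hold and let $\alpha>1/2$. If the run has a feasible limit point, then it has an approximately KKT subsequence. If it has none, then (GC) holds.*

*Proof.* If only finitely many iterations are successful, then $\{w_k\}$ is bounded, and both claims follow from (2.4) and (2.6).

Otherwise let $k_1<k_2<\cdots$ be the successful iterations, so that $h_{k_l}\to0$. Fix $a\in(1/2,1)$ with $a\le\alpha$. For successful $k$, the second form of (2.1) gives

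$$W_{k+1}\le(1+C\eta_k)W_k+C+C\eta_k/\mu_k .$$

By (2.3), $W_{k_l}\le C(l+\mu_{k_l}^{a-1})$. Summability of $\{\eta_k\}$ gives $\liminf_l\, l\,\eta_{k_l}=0$. We also have $\eta_k\mu_k^{a-1}\to0$: this follows from (2.2) if $\mu_k\to0$, and from $\eta_k\to0$ if not. Hence $\liminf_l W_{k_l}\|h_{k_l}\|=0$. □

A constant rank condition extends the conclusion to all limit points. The proofs of the next three theorems are in the appendix.

**THEOREM 3.3.** *Let A.1–A.2 hold, let $\omega_k=O(\eta_k)$, and let CRSC hold at every feasible limit point of the run. Then*

$$\|w_k\|=O(\mu_k^{a-1})\quad\text{for every }a\in(0,1)\text{ with }a\le\alpha. \tag{3.1}$$

*If $\alpha>1/2$, then (GC) holds.*

Our main result shows that the exponent $1/2$ cannot be lowered in either theorem. It also shows that (3.1) is attained when $\alpha\le1/2$.

**THEOREM 3.4.** *Let $\mu_0,\tau,\eta_0,\beta$ be arbitrary and let $\alpha\le1/2$. There are a problem (1.1) and a vector $w_0\ge0$ with the following properties.*

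1. *The problem has $n=3$, $m=2$, $f$ linear, and $h\in C^\infty$, and it satisfies A.1 on $\mathbb R^3$. Its feasible set is compact, and CRCQ holds at every feasible point.*
2. *Exact runs from $w_0$ exist. Each of them satisfies A.2, $h(x_k)\to0$, and $\|w_k\|\ge\mu_k^{\alpha-1}/C$.*
3. *In each of these runs, every iterate is at distance at least $3/4$ from every KKT point.*

In such a run the projected gradient of $P$ is zero and $h(x_k)\to0$. A stopping test based on these two quantities therefore reports success at a wrong point.

The feasible set in this example consists of two arcs. When $\mu\|w\|^2$ is large, the minimizer of $P$ is drawn to the middle of one arc. An accepted update enlarges $w$ by a nearly constant factor and sends the next minimizer to the other arc. For $\alpha\le1/2$, the acceptance test is too weak to prevent this from repeating forever.

The second example shows that CRSC cannot be replaced by quasinormality in theorem 3.3.

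**THEOREM 3.5.** *Let $\mu_0,\tau,\eta_0,\beta$ be arbitrary and let $\alpha\ge1/2$. For $x=(y_1,y_2,z)\in\mathbb R^3$, consider*

$$f(x)=(2+\cos z)\,y_2,\qquad h(x)=y_1+\Big(1+\frac{\sin z}{100}\Big)y_2(1-y_2). \tag{3.2}$$

*Assumption A.1 holds on $\mathbb R^3$, and every feasible point is quasinormal. After $f$ and $h$ are multiplied by suitable positive constants, there is an exact run that satisfies A.2 and $h(x_k)\to0$, and has a limit point $\bar x>0$ that is not a KKT point. If all $\omega_k$ are positive, there is also an inexact run with these properties in which no iterate is feasible.*

No bound is active at $\bar x$, so even the linear independence condition holds there. The failure is caused by multipliers built up in another part of the feasible set. In theorems 3.1 and 3.3, it is therefore not enough to assume the constraint qualification only at the limit point under study.

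For the classical method, (2.4) holds without the term $CW_k\|h_k\|$. By lemma 5.1(d) below, its feasible limit points that satisfy CRSC are KKT points. In both examples, each feasible point satisfies CRSC or is a KKT point. Neither failure can thus occur for the classical method.

**COROLLARY 3.6.** *Fix $\mu_0,\tau,\eta_0,\alpha,\beta$, and let $\omega_k=\omega\eta_k$ with $\omega\ge0$. Consider all runs that satisfy A.1–A.2, over all problems and all $w_0\ge0$.*

*(a) Property (GC) holds on every problem whose feasible points all satisfy MFCQ.*

*(b) The same statement with CRCQ, CPLD, or CRSC is true if and only if $\alpha>1/2$.*

*(c) The same statement with quasinormality is false for every $\alpha$.*

*(d) All runs with a feasible limit point have an approximately KKT subsequence if and only if $\alpha>1/2$.*

*Proof.* Part (a) follows from theorem 3.1. By the implications recalled in section 2, part (b) follows from theorems 3.3 and 3.4, and part (c) from theorems 3.4 and 3.5. Sufficiency in (d) is theorem 3.2. For necessity, an approximately KKT subsequence in theorem 3.4 would have a KKT limit point by lemma 5.1(d), which is impossible. □

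## 4. Conclusions and future research.

Under the regularity assumption of [9], the scheme of Conn, Gould, and Toint does globalize the method of [5]. On degenerate problems, the exponent $\alpha$ decides whether the method is reliable, and the Lancelot value should be replaced by one above $1/2$.

The two examples differ in strength. In the first, all exact runs from the given $w_0$ fail, and no iterate comes near a KKT point. The second uses a particular choice among nonunique minimizers. Its run also accumulates at solutions, so a stopping test with positive tolerances would end it. What it rules out is a theorem about all limit points.

Both examples move between components of the feasible set. We do not know whether a smaller exponent suffices when (1.2) is solved by a local descent method started at the previous iterate. Nor have we studied when $\mu_k$ stays away from zero.

## Appendix.

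We prove theorems 3.4 and 3.5 first, and then theorem 3.3.

Both examples use a scaling argument. For $\kappa_1,\kappa_2>0$, the penalty function of the data $(\kappa_1f,\kappa_2h)$ at $(x;\kappa_1w,\mu)$ equals $\kappa_1P(x;w,\kappa_1\mu/\kappa_2^2)$. An exact run on the scaled data therefore corresponds to one on $(f,h)$ in which $\mu_k$ and $\eta_k$ are multiplied by $\kappa_1/\kappa_2^2$ and $1/\kappa_2$, respectively.

The only properties of $\eta_k$ used in the two proofs are (2.2) and $\eta_k\to0$, and both survive this change. Scaling also preserves KKT points and the constraint qualifications. We may thus prescribe $\mu_0$ and $\eta_0$ freely.

### Proof of theorem 3.4.

**A. The problem.** Write $x=(y,z)$ with $y\in\mathbb R^2$, and let $G=2/\tau$. Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ for $z\le4$ and $\chi=0$ for $z\ge5$. Define

$$f(x)=z,\qquad h(x)=B(z)\big(y-\gamma(z)\big),$$

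$$B=\chi\begin{pmatrix}0&1\\1&-G\end{pmatrix}+(1-\chi)\begin{pmatrix}1&0\\G&-1\end{pmatrix},\qquad
\gamma=\begin{pmatrix}\chi\cdot(1-(z-2)^2)\\(1-\chi)\cdot(1-(z-7)^2)\end{pmatrix}.$$

We have $\det B=-\chi^2-(1-\chi)^2-2G\chi(1-\chi)\le-1$. Hence the singular values of $B(z)$ are bounded below by some $\sigma>0$. The same bound holds for $\nabla h$, whose upper block is $B^\top$. This proves A.1.

Let $\bar z_1=2$, $\bar z_2=7$, and $\Sigma_i=\{x:|z-\bar z_i|<2\}$. Outside these two slabs, $\gamma_1+\gamma_2\le-3$. Therefore

$$\|h(x)\|\ge2\sigma\quad\text{if }x\ge0\text{ and }x\notin\Sigma_1\cup\Sigma_2. \tag{5.1}$$

In $\Sigma_i$, put

$$j=3-i,\qquad s=z-\bar z_i,\qquad p=y_j,\qquad q=y_i-Gy_j-1+s^2 .$$

There $h=(p,\pm q)$, and the sign does not affect $P$. The feasible set consists of the two arcs $y_j=0$, $y_i=1-s^2$, $|s|\le1$.

Near a feasible point, the gradients of the active constraints are $\nabla p=e_j$, $\pm\nabla q=\pm(e_i-Ge_j+2se_3)$, the bound gradient $e_j$, and, at an endpoint of the arc, $e_i$. Apart from the repetition of $e_j$, they are linearly independent. So CRCQ holds.

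At a feasible point with $|s|<1$, component $i$ of the KKT equation forces the multiplier of $q$ to vanish. Component 3 then reads $1=0$. Thus only endpoints of the arcs can be KKT points.

If the third component of $w$ is zero, solving the least-squares problem for $\lambda(x,w)$ gives, in $\Sigma_i$,

$$P=z+(e_j^\top w+G\ell)\,p+\ell q+\frac{p^2+q^2}{2\mu},\qquad \ell=\frac{e_i^\top w-2s}{1+4s^2}. \tag{5.2}$$

**B. The global minimizers of one subproblem.** Let $\epsilon=\min\{\sigma^2/2,1/G\}$, and suppose that

$$w=te_i\ \text{ with } t>0,\ i\in\{1,2\},\qquad \mu t\le\epsilon,\qquad \mu t^2\ge100. \tag{5.3}$$

In particular $t\ge100G>200$ and $\mu<1$. We claim that $P$ has global minimizers on $x\ge0$, and that each of them lies in $\Sigma_i$ and satisfies

$$|s|\le\tfrac14,\qquad 0.9\,t\le\ell\le1.1\,t,\qquad \|h\|=\mu\ell,\qquad \nabla P=G\ell\,e_j. \tag{5.4}$$

Since $\|\lambda(x,w)\|\le2t/\sigma$, we have

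$$P\ge z+\|h\|\Big(\frac{\|h\|}{2\mu}-\frac{2t}\sigma\Big). \tag{5.5}$$

On a sublevel set of $P$ in the orthant, $z$ and $h$ are therefore bounded, and hence so is $y$. Thus minimizers exist. The point of $\Sigma_i$ with $s=p=0$ and $q=-\mu t$ is nonnegative, and gives

$$\min P\le7-\mu t^2/2\le-0.43\,\mu t^2\le-43. \tag{5.6}$$

Let $x$ be a minimizer. By (5.5), $\|h(x)\|<4\mu t/\sigma\le2\sigma$. By (5.1), $x$ lies in one of the slabs.

In $\Sigma_j$, formula (5.2) applies with $i$ and $j$ exchanged. There $|\ell|\le1/2$, and the coefficient $t+G\ell$ of $p\ge0$ is positive. So $P\ge-\mu/8$ in $\Sigma_j$, and (5.6) forces $x\in\Sigma_i$.

In $\Sigma_i$ we have $0<\ell\le1.02\,t/(1+4s^2)$ and

$$P\ge z-\mu\ell^2/2,\quad\text{with equality exactly when }p=0\text{ and }q=-\mu\ell .$$

Comparison with (5.6) gives $\ell\ge0.9\,t$, and then $|s|\le1/4$. For this value of $z$, the point of equality has $y_i=1-s^2-\mu\ell>0$, because $\mu\ell\le1.1\,\epsilon<0.55$. It belongs to the orthant, so it equals $x$.

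As $y_i$ and $z$ are positive, the corresponding partial derivatives of $P$ vanish. By (5.2), the remaining one is $G\ell$. This proves (5.4).

**C. The run.** Prescribe

$$\eta_0=\epsilon/G,\qquad \mu_0=(\tau\eta_0/20)^2,\qquad w_0=(\eta_0/\mu_0)\,e_1 .$$

We show by induction that $w_k$ equals $t_ke_1$ or $t_ke_2$, where

$$\mu_kt_k\le\epsilon,\qquad \Lambda_k:=\frac{\mu_kt_k}{\eta_0(\mu_k/\mu_0)^\alpha}\ge\frac\tau2. \tag{5.7}$$

This holds for $k=0$, with $\Lambda_0=1$. Because $\alpha\le1/2$, (5.7) implies

$$\mu_kt_k^2\ge\frac{\tau^2\eta_0^2}{4\mu_0}\Big(\frac{\mu_k}{\mu_0}\Big)^{2\alpha-1}\ge100 .$$

So (5.3) holds at iteration $k$, and (5.4) describes $x_k$.

If iteration $k$ is successful, then $t_{k+1}=G\ell$. Hence $\mu_{k+1}t_{k+1}=G\|h_k\|\le G\eta_k\le\epsilon$, and $\Lambda_{k+1}\ge0.9\,G\Lambda_k\ge0.9$.

If it is unsuccessful, then $\mu_kt_k$ decreases and $\Lambda_{k+1}\ge\tau\Lambda_k$. It suffices to show that $\Lambda_k\ge1/2$. We have just seen this when iteration $k-1$ is successful. In the remaining cases equality holds in (2.2), and $1.1\,\mu_kt_k\ge\|h_k\|>\eta_k$ gives $\Lambda_k>1/1.1$. This completes the induction.

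Since $\mu_kt_k^2\ge100$ for all $k$, infinitely many iterations are successful. If $l$ is the last successful iteration before $k$, then $\|h_k\|\le1.1\,\mu_kt_k\le1.1\,G\eta_l$. Thus $h_k\to0$.

The lower bound on $\|w_k\|$ is contained in (5.7). Boundedness of the iterates and the distance $3/4$ follow from (5.4) and step A. □

### Proof of theorem 3.5.

**A. The problem.** Put $\delta=1/100$ and $\rho=1+\delta\sin z$. Then

$$\nabla h=\big(1,\ \rho(1-2y_2),\ \rho'y_2(1-y_2)\big)^\top\ne0,$$

so A.1 holds. A feasible point has either $y_2\ge1$ or $y=0$.

If $y_2\ge1$, the second component of $\nabla h$ is nonzero, and MFCQ holds. If $y=0$, a singular multiplier has $\lambda>0$ and $v=\lambda(1,\rho,0)^\top$. Since $y_1<0$ and $y_2<0$ together imply $h<0$, such a point is quasinormal. It is also a KKT point, with $\lambda=0$.

Prescribe $\mu_0=10^{-10}$ and $\eta_0=10^{-5}$. By (2.2) and $\alpha\ge1/2$, we have $\eta_k\le\sqrt{\mu_k}$. The run will maintain

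$$w=(t,\ 2+\theta t,\ \xi)^\top,\qquad t>400,\quad|\theta-1|<\delta/2,\quad|\xi|<1,\quad\mu t^2<400. \tag{5.8}$$

It starts from $t=500$, $\theta=1$, $\xi=0$.

Under (5.8), for $x\ge0$, the scalar $\lambda=\lambda(x,w)$ does not depend on $y_1$, and

$$\lambda=t\ell+\zeta,\qquad \ell=\frac{1+\theta\rho(1-2y_2)}{\|\nabla h\|^2},\qquad |\zeta|\le\frac{2+y_2}{\max\{1,\rho|1-2y_2|\}}\le4. \tag{5.9}$$

Since $|\ell|\le\sqrt{1+\theta^2}$, we have $|\lambda|\le2t$ and $\mu\lambda^2\le1600$. We distinguish two cases at each iteration.

**B. The case where $P$ takes negative values.** Suppose that $x\ge0$ and $P(x;w,\mu)<0$.

For $y_2\le1/2$ we have $h\ge0$ and $\ell\ge1/3$, so $\lambda>0$ and $P\ge0$. Hence $y_2>1/2$. The inequalities $0>P\ge y_2-\mu\lambda^2/2$ and $0>\lambda h+h^2/(2\mu)$ now give

$$\mu\lambda^2>1,\qquad y_2\le800,\qquad |h|\le2\mu|\lambda|\le80\sqrt\mu<\delta/3. \tag{5.10}$$

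If $|y_2-1|\le\delta$, then (5.9) gives $|\lambda|\le4\delta t+4\le t/20$. This contradicts $\mu\lambda^2>1$. If $1/2<y_2<1-\delta$, then $h\ge\delta/3$, which also contradicts (5.10). Therefore

$$y_2>1+\delta,\qquad y_1=h+\rho y_2(y_2-1)\ge\delta/2. \tag{5.11}$$

By (5.10), $y$ is bounded on the set where $P<0$, uniformly under (5.8). Also, $P$ is $2\pi$-periodic in $z$. So there is a global minimizer with $z\in[2\pi,4\pi]$, and we take it as $x_k$.

Since $y_1>0$, we have $\partial P/\partial y_1=\lambda+h/\mu=0$ there. Thus $|h_k|=\mu_k|\lambda|>\sqrt{\mu_k}\ge\eta_k$. The iteration is unsuccessful, and (5.8) is preserved.

**C. The case where $P\ge0$ on the orthant.** At $y_2=2$ and $z=\pi/2$ we have $f=4$ and $\ell\le-0.19$, so $\lambda\le-t/6$. Choosing $y_1>0$ with $h=-\mu\lambda$ gives $0\le P\le4-\mu t^2/72$. Hence $\mu t^2\le288$.

Every point of the orthant with $y=0$ has $P=0$ and is a global minimizer. We take $x_k=(0,0,z)$, with $z\in[2\pi,4\pi]$ chosen so that

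$$\rho(z)=\theta,\qquad (\theta-1)\cos z\le0 .$$

This is possible, and $\cos^2z\ge3/4$, because $|\theta-1|<\delta/2$. The iteration is successful.

At this point $\nabla h=(1,\theta,0)^\top$, and (2.1) gives

$$w_{k+1}=(t,\ 2+\theta t,\ 0)^\top+\frac{\cos z}{1+\theta^2}\,(-\theta,\ 1,\ 0)^\top .$$

Denote the new parameters by $t_+,\theta_+,\xi_+$, and put $R=t^2(1+\theta^2)$. Then

$$|t_+-t|\le\tfrac12,\qquad \theta_+=\theta+\frac{\cos z}{t_+},\qquad \xi_+=0,\qquad R_+=R+\frac{\cos^2z}{1+\theta^2}>R+\frac13 .$$

The sign of $\cos z$ gives $|\theta_+-1|\le\max\{|\theta-1|,1/t_+\}<\delta/2$. Since $R$ never decreases, $R_+\ge2\cdot500^2$, and so $t_+>400$. Finally, $\mu t_+^2<400$ follows from $\mu t^2\le288$. Thus (5.8) is preserved.

**D. The run.** Steps B and C define a bounded exact run. If step B occurred only finitely often, then $R$ would tend to infinity with $\mu$ fixed, contrary to (5.8). So step B occurs infinitely often. Then $\mu_k\to0$, and $h_k\to0$ by (5.10).

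Let $\bar x$ be a limit point of the iterates from step B. It is feasible, and $\bar x>0$ by (5.11) and $z\ge2\pi$. The first component of $\nabla f+\lambda\nabla h=0$ would give $\lambda=0$, while $\partial f/\partial y_2\ge1$. So $\bar x$ is not a KKT point.

If $\omega_k>0$, we may replace $y_1=0$ in step C by a sufficiently small positive number. By continuity, step 1.1 of the algorithm is satisfied and the iteration is successful. The strict inequalities (5.8) and $R_+>R+1/3$ persist. The argument is otherwise unchanged, and no iterate is feasible. □

### Proof of theorem 3.3.

We need two lemmas. The first describes approximate multipliers near a point that satisfies CRSC. Part (d) is known from [3], as is the fact that the bounds in $J$ stay active at nearby feasible points.

**LEMMA 5.1.** *Let A.1 hold, and let CRSC hold at a feasible point $\bar x$. There are a subspace $S$, an open neighborhood $U$ of $\bar x$, and a constant $C$ with the following property. If*

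$$x\in U,\quad x\ge0,\quad v=\nabla h(x)\lambda+b\ge0,\quad v_i=0\ \text{for } i\notin\mathcal A, \tag{5.12}$$

*then, with $h=h(x)$,*

*(a)* $\|\Pi_S(I-Q(x))\|\le C\|h\|$;

*(b)* $\|v-\Pi_Sv\|\le C(\|b\|+\|h\|\,\|v\|)$;

*(c)* $\lambda^\top h\le v^\top x+C(\|b\|\,\|h\|+\|v\|\,\|h\|^2)$.

*Moreover:*

*(d) if (5.12) holds along a sequence with $x\to\bar x$ and $b\to\nabla f(\bar x)$, then $\bar x$ is a KKT point.*

*Proof.* Let $E=\operatorname{span}\{e_i:i\in J\}$, write $x_J=\Pi_Ex$, and set $\Psi(x)=(h(x),x_J)\in\mathbb R^m\times E$. We shrink $U$ whenever necessary.

By CRSC and the rank theorem, $\Psi$ maps $U$ into a $C^2$ manifold through $\Psi(\bar x)=0$. Its normal space at $\Psi(x)$ is

$$N(x)=\{(\lambda',-u):\ u=\nabla h(x)\lambda'\in E\}.$$

Since the manifold is $C^2$,

$$\|\Pi_{N(x)}-\Pi_{N(\bar x)}\|\le C\|\Psi(x)\|,\qquad |\nu^\top\Psi(x)|\le C\|\nu\|\,\|\Psi(x)\|^2\ \text{ for }\nu\in N(x)\cup N(\bar x). \tag{5.13}$$

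By the definition of $J$, there is $d^0\in D$ with $d^0_i\ge2$ for $i\in\mathcal A\setminus J$. For each $i\in J$, apply Farkas' lemma to the inequality $-d_i\ge0$, which is valid on $D$. Adding the results gives a vector $v^0=\nabla h(\bar x)\lambda^0\ge0$, supported in $\mathcal A$, with $v^0_i\ge1$ for $i\in J$.

As $(v^0)^\top d^0=0$, we have $v^0\in E$, and so $(\lambda^0,-v^0)\in N(\bar x)$. For $x\ge0$, (5.13) now gives $\|x_J\|\le(v^0)^\top x_J\le C\|h\|+C\|\Psi(x)\|^2$. Consequently

$$\|\Psi(x)\|\le C\|h(x)\|\qquad\text{for }x\in U,\ x\ge0. \tag{5.14}$$

Let $S(x)$ be the intersection of $E$ with the range of $\nabla h(x)$, and let $S=S(\bar x)$. The dimension of $S(x)$ equals that of $N(x)$ and is constant. By (5.13) and (5.14), each unit vector of $S$ is within $C\|h\|$ of $S(x)$, and conversely. Since $I-Q(x)$ vanishes on $S(x)$, we get $\|(I-Q(x))\Pi_S\|\le C\|h\|$. Transposing gives (a).

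Let $K(x)$ be the orthogonal projector onto the kernel of $\Psi'(x)$. It is continuous in $x$, and $K(\bar x)$ fixes every vector of $D$. The vector $d=K(x)d^0$ thus satisfies $\nabla h(x)^\top d=0$, $d_J=0$, and $d_i\ge1$ on $\mathcal A\setminus J$. From $v^\top d=b^\top d$ we obtain $\|v-v_J\|\le C\|b\|$. Hence $\|(I-Q(x))v_J\|\le C\|b\|$.

The restriction of $I-Q(x)$ to $E$ has kernel $S(x)$ and constant rank. Its nonzero singular values are therefore bounded below on $U$. So $u=\Pi_{S(x)}v$ satisfies $\|v-u\|\le C\|b\|$. As $u$ is within $C\|h\|\,\|v\|$ of $S$, (b) follows.

Write $u=\nabla h(x)\lambda'$. Then $\|\lambda-\lambda'\|\le C\|b\|$ and $(\lambda',-u)\in N(x)$. By (5.13) and (5.14),

$$\lambda'^\top h\le u^\top x_J+C\|v\|\,\|h\|^2,\qquad u^\top x_J\le v^\top x+C\|b\|\,\|h\| .$$

This proves (c).

For (d), take $d\in D$ and $\varepsilon>0$. Far enough along the sequence, $d'=K(x)(d+\varepsilon d^0)$ is nonnegative on $\mathcal A$, so $b^\top d'=v^\top d'\ge0$. Passing to the limit and then letting $\varepsilon\to0$ gives $\nabla f(\bar x)^\top d\ge0$. Farkas' lemma yields the KKT conditions. □

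The second lemma is a uniform version of Meshulam's theorem [15] on successive projections onto affine subspaces; see [6, 16] for extensions and perturbations. We include a proof for completeness. The induction on the number of subspaces is as in [6], and inequalities of the form (5.15) appear in [14].

**LEMMA 5.2.** *For every finite family $\mathcal F$ of subspaces of $\mathbb R^n$, there is a constant that bounds all sequences of the form*

$$u_0=0,\qquad u_{k+1}=\Pi_{S_k}u_k+c_k,\qquad S_k\in\mathcal F,\quad c_k\perp S_k,\quad\|c_k\|\le1 .$$

*Proof.* We use induction on $|\mathcal F|$, the empty family being trivial. We prove at the same time that

$$\|u-Tu\|^2\le C(\|u\|^2-\|Tu\|^2) \tag{5.15}$$

for all $u$ and all finite products $T$ of the projectors.

Call a product *complete* if it uses every member of $\mathcal F$. Call it *minimal* if it becomes complete only with the last factor applied. Products that are not complete are covered by the induction hypothesis. Let $V=\bigcap_{S\in\mathcal F}S$.

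Let $T$ be minimal and put $\Delta=\|u\|^2-\|Tu\|^2$. By the induction hypothesis and Pythagoras' theorem, all points visited in computing $Tu$ are within $C\sqrt\Delta$ of $u$. Every $S\in\mathcal F$ contains one of them. Since $\max_S\operatorname{dist}(\cdot,S)$ is a norm on $V^\perp$, we obtain

$$\operatorname{dist}(u,V)^2\le C(\|u\|^2-\|Tu\|^2). \tag{5.16}$$

A complete product begins with a minimal one, and it moves $u$ by at most $2\operatorname{dist}(u,V)$. So (5.16) implies (5.15). It also shows that all minimal products have norm at most some $\vartheta<1$ on $V^\perp$.

The $u_k$ lie in $V^\perp$. Divide the first $k$ steps into consecutive minimal blocks and an incomplete remainder. Let $C'$ be a common bound for the proper subfamilies of $\mathcal F$. A block acts as $u\mapsto Tu+u'$, with $\|u'\|\le C'+1$. Hence $\|u_k\|\le(C'+1)/(1-\vartheta)+C'$. □

The proof of theorem 3.3 now takes three steps.

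**A. The update as a perturbed projection.** The set of feasible limit points is compact. Cover it by finitely many neighborhoods $U$ from lemma 5.1. Choose each so small that the coordinates outside its set $\mathcal A$ are bounded away from zero on it. For large $k$ with $x_k\in U$, the vectors $(x_k,v_k,\hat\lambda_k,b_k)$ then satisfy (5.12).

Since $\eta_k\to0$, every successful iterate with $k$ large lies in one of these neighborhoods. Let $S_k$ be the corresponding subspace, and put $\varepsilon_k=\eta_k(W_k+1/\mu_k)$. Lemma 5.1(a) and (2.1) give

$$\|\Pi_{S_k}(w_{k+1}-w_k)\|\le C\varepsilon_k .$$

Lemma 5.1(b), together with (2.4), (2.5), and $\|w_{k+1}-v_k\|\le\omega_k$, gives

$$\|(I-\Pi_{S_k})w_{k+1}\|\le C+C\varepsilon_k .$$

We can therefore write

$$w_{k+1}=\Pi_{S_k}w_k+c_k+r_k,\qquad c_k\perp S_k,\quad\|c_k\|\le C,\quad\|r_k\|\le C\varepsilon_k. \tag{5.17}$$

For unsuccessful iterations, (5.17) holds with $S_k=\mathbb R^n$ and $c_k=r_k=0$.

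**B. The bound (3.1).** The recurrence (5.17) is linear, and its projectors are nonexpansive. Lemma 5.2 bounds the total contribution of the $c_k$. Thus

$$W_k\le C+C\sum_{l<k}\frac{\eta_l}{\mu_l}+C\sum_{l<k}\eta_lW_l .$$

The discrete Gronwall inequality and (2.3) give $W_k\le C\mu_k^{a-1}$, which is (3.1). The second half of (GC) follows from (2.6).

**C. Feasible limit points.** Let $\alpha>1/2$, and fix $a\in(1/2,1)$ with $a\le\alpha$. Consider a subsequence converging to a feasible $\bar x$. By (2.4) and lemma 5.1(d), it suffices to show that $W_k\|h_k\|\to0$ along it.

If $\mu_k\not\to0$, then $W_k$ is bounded by (3.1), and we are done. Suppose that $\mu_k\to0$. By (2.5),

$$\hat\lambda_k^\top h_k\ge\|h_k\|^2/\mu_k-CW_k\|h_k\| .$$

Combining this with lemma 5.1(c), (2.5), and $v_k^\top x_k\le\omega_k\|v_k\|$ gives

$$\|h_k\|^2\le C\mu_kW_k\|h_k\|+C\big(\mu_kW_k+\|h_k\|\big)\big(\omega_k+\|h_k\|^2\big).$$

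As $h_k\to0$, the cubic term can be absorbed on the left. With $\pi_k=\mu_kW_k+\omega_k$, what remains implies $\|h_k\|^2\le C\pi_k\|h_k\|+C\pi_k^2$. Hence $\|h_k\|\le C\pi_k$.

Finally, (3.1), (2.2), and $\omega_k=O(\eta_k)$ give $\pi_k\le C\mu_k^a$. Therefore

$$W_k\|h_k\|\le C\mu_k^{2a-1}\to0 .\qquad\square$$

## REFERENCES

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, *Augmented Lagrangian methods under the constant positive linear dependence constraint qualification*, Math. Programming, 111 (2008), pp. 5–32.

[2] R. Andreani, N. S. Fazzio, M. L. Schuverdt, and L. D. Secchin, *A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences*, SIAM J. Optim., 29 (2019), pp. 743–766.

[3] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva, *Two new weak constraint qualifications and applications*, SIAM J. Optim., 22 (2012), pp. 1109–1135.

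[4] R. Andreani, J. M. Martínez, and M. L. Schuverdt, *On the relation between constant positive linear dependence condition and quasinormality constraint qualification*, J. Optim. Theory Appl., 125 (2005), pp. 473–485.

[5] C. P. Avelino and L. N. Vicente, *Updating multipliers corresponding to inequality constraints in an augmented Lagrangian multipliers method*, preprint, Universidade de Coimbra; journal version in J. Optim. Theory Appl., 119 (2003).

[6] H. H. Bauschke and T. T. Tung, *Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces*, arXiv:2602.00544, 2026.

[7] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[8] E. G. Birgin, A. De Marchi, and P. Mehlitz, *Elastically safeguarded augmented Lagrangian methods*, arXiv:2607.02697, 2026.

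[9] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds*, SIAM J. Numer. Anal., 28 (1991), pp. 545–572.

[10] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *LANCELOT: A Fortran Package for Large-Scale Nonlinear Optimization (Release A)*, Springer-Verlag, Berlin, 1992.

[11] R. Estrin, M. P. Friedlander, D. Orban, and M. A. Saunders, *Implementing a smooth exact penalty function for general constrained nonlinear optimization*, arXiv:1912.02093, 2019.

[12] R. Fletcher, *A class of methods for nonlinear programming with termination and convergence properties*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970.

[13] C. Kanzow and D. Steck, *An example comparing the standard and safeguarded augmented Lagrangian methods*, Oper. Res. Lett., 45 (2017), pp. 598–603.

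[14] B. Kirchheim, E. Kopecká, and S. Müller, *Do projections stay close together?*, J. Math. Anal. Appl., 350 (2009), pp. 859–871.

[15] R. Meshulam, *On products of projections*, Discrete Math., 154 (1996), pp. 307–310.

[16] D. Reem and Y. Censor, *On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging*, arXiv:2607.25797, 2026.

[17] L. N. Vicente, *Local analysis of a new multipliers method*, European J. Oper. Res., 143 (2002), pp. 432–451.
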